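# Dithered Pruning for Wireless Federated Learning: The Minimax Error Floor Decays with Model Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for federated learning (FL) with pruned models contain an error floor. In the FedDPQ theorem of Hou et al., this floor is at least $2\rho L^2\Gamma^2$, where $\rho$ is the pruning ratio, $L$ is the smoothness constant, and $\Gamma$ is an assumed bound on the weights. We show that a different pruning rule can make the floor polynomially smaller in the number of parameters $V$. The rule adds Laplace dither and then applies a soft threshold. Let $\Delta$ be the initial loss gap and let $H$ bound the Frobenius norm of the Hessian; smoothness always permits $H=L\sqrt V$. With no assumption on the weights, the optimal floor from zero initialization is
$$\Theta\left(\Delta\cdot\min\left\{L\sqrt\rho,\ \frac{H}{\sqrt{(1-\rho)V}\,\ln(1/\rho)}\right\}\right).$$
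The upper bound holds under device sampling, quantization and equal outage probabilities. The lower bound holds for every algorithm, model size and pruning ratio. In contrast, the usual magnitude-pruned recursion has a floor of order at least $\sqrt\rho L\Delta$ even when $H=L$. At a fixed ratio, this is worse by a factor of order $\sqrt V$.

## I. Introduction

Edge devices that train vision models have small energy budgets and unreliable uplinks. FL systems therefore prune the model to save computation and quantize the gradients to save bandwidth. Deciding how much to compress requires a convergence bound that prices each operation correctly.

Hou et al. [1, Theorem 1] give such a bound for their FedDPQ framework. Consider a common pruning ratio $\rho$, equal outage probabilities and a small learning rate $\eta$. Their bound on the average squared gradient norm after $\Omega$ rounds then has order
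$$\frac{\Delta}{\eta\Omega}+L\eta N+\rho L^2\Gamma^2, \tag{1}$$
where $N$ collects the sampling and quantization noise. The first two terms can be made arbitrarily small, but the third cannot. It also rests on the hypothesis $\mathbb E\|w^t\|^2\le\Gamma^2$, which the algorithm does not enforce.

This term treats the pruning error as if it always pointed along a direction of maximal curvature. In large models, most directions are nearly flat [2]. We ask how far the floor can be lowered by spreading the pruning error over those directions, and we answer up to absolute constants. The contributions are the following.

- We introduce dithered pruning and prove a convergence theorem with no hypothesis on the weights. The coefficient $L\sqrt\rho$ behind (1) is replaced by a quantity that is never larger, and that is $O(H/\sqrt V)$ at a fixed ratio (Theorem 1).
- We prove a matching lower bound for all algorithms, including the logarithm and the regime $\rho\to1$ (Theorem 2).
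- We show that no sharper analysis or tuning of the magnitude-pruned recursion can obtain this gain (Theorem 3).

Section II reviews earlier work and Section III describes the system. Section IV states the bounds, Section V discusses their use in design, and Section VI concludes. Proofs are in the appendices.

## II. Related Literature

Wang et al. [3] analyze quantized FL under outages and introduce the effective aggregation weights used in [1] and here. Lin et al. [4] update a dense model with gradients taken at its pruned copy. Their nonconvex floor is proportional to $L^2$ times the squared pruning error. Zhou et al. [5] obtain a floor of the same type for heterogeneous submodels, and Khaled and Richtárik [6] treat randomly compressed iterates under strong convexity. Demidovich et al. [7] study the loss averaged over random masks and prove nonconvex stationarity for that averaged loss. We borrow the averaged loss as a proof device, but our guarantee concerns the original loss.

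Curvature has guided pruning since Optimal Brain Damage [8], and recently in FL [9]. Random sparsification under smooth losses is analyzed in [10]. Dither is classical in quantization [11], and a small effective Hessian rank has been used to improve zeroth-order rates [12].

The pruning floors in [1], [4], [5] measure curvature only through $L$. We know of no earlier result that determines the best attainable floor as a function of $H$, $V$ and $\rho$.

## III. System Model

### A. Basic FL Framework

A base station (BS) and $U$ devices minimize $F=\sum_u\tau_uF_u$ over $\mathbb R^V$, where $\tau_u>0$ and $\sum_u\tau_u=1$. As in [1], data augmentation takes place before training and is absorbed into $F_u$ and $\tau_u$.

Device $u$ can run a model if at least a fraction $\rho_u$ of its weights are zero. Put $\rho=\max_u\rho_u\in(0,1)$, with $\rho V$ an integer, and
$$n=(1-\rho)V,\qquad \ell=\ln(1/\rho),\qquad \Sigma=\{x\in\mathbb R^V:\|x\|_0\le n\}.$$
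Every device can run every model in $\Sigma$. In round $t$, the BS holds a dense vector $w^t$ and broadcasts a pruned model $x^t=\mathcal P(w^t)\in\Sigma$.

### B. Model Pruning

*1) Magnitude pruning.* This rule, used in [1], zeroes the $\rho V$ entries of smallest modulus. In a tie, lower indices are removed first.

*2) Dithered pruning.* Given a radius $\Gamma>0$, set
$$s=\frac{4\Gamma}{\ell\sqrt V},\qquad p=1-\sqrt\rho,\qquad \lambda=s\ln(1/p). \tag{2}$$
Let $T(y)=\operatorname{sign}(y)(|y|-\lambda)_+$, and let $\zeta$ have density $\frac12e^{-|y|}$. Define
$$m(z)=\mathbb E\,T(z+s\zeta),\qquad a(z)=\Pr(|z+s\zeta|>\lambda).$$
Then $m'=a\ge a(0)=p$, so $m$ is an odd increasing bijection of $\mathbb R$. To prune $w$, the BS draws independent copies $\zeta_v$ of $\zeta$ and forms
$$X_v=T\big(m^{-1}(w_v)+s\zeta_v\big),\qquad v=1,\dots,V. \tag{3}$$
A single draw satisfies $\mathbb EX=w$. The BS repeats the draw until $X\in\Sigma$ and returns that vector as $\mathcal P(w)$.

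### C. Quantization and Transmission Outage

The uplink follows [1], [3]. The BS fills $S$ slots with devices $u_1,\dots,u_S$ drawn independently from $\tau$. Slot $j$ computes a stochastic gradient $g_j$ of $F_{u_j}$ at $x^t$. It rounds each entry, without bias, to one of $2^{\delta_{u_j}}$ equally spaced levels between the smallest and largest entries, giving $\mathcal Q(g_j)$. Different slots use independent randomness.

Each packet from device $u$ is lost independently with probability $q_u<1$. If all packets are lost, they are sent again. Let $\mathcal A$ be the set of received slots and let $K=|\mathcal A|$. The BS computes
$$\hat g^t=\frac1K\sum_{j\in\mathcal A}\mathcal Q(g_j),\qquad 
w^{t+1}=\begin{cases}w^t-\eta\hat g^t,&\|w^t-\eta\hat g^t\|\le\Gamma,\\ w^0,&\text{otherwise.}\end{cases} \tag{4}$$
We call the second case a *reset*. It makes $\Gamma$ a design parameter.

If $K_u$ of the received slots belong to device $u$, the effective weights of [1], [3] are $\bar\beta_u=\mathbb E[K_u/K]$ and $\bar\alpha_u=\mathbb E[K_u/K^2]$. Equal outage probabilities give $\bar\beta=\tau$.

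## IV. Convergence Analysis and Lower Bounds

### A. Basic Assumptions

We use the first three assumptions of [1], in the form in which its proofs apply them.

- **Assumption 1:** Each $\nabla F_u$ is $L$-Lipschitz, and $F(w^0)-F^*\le\Delta$, where $F^*=\inf F$ and $\Delta>0$.
- **Assumption 2:** Stochastic gradients are unbiased and have variance at most $\sigma^2$.
- **Assumption 3:** $\|\nabla F_u(w)-\nabla F(w)\|\le Z_u$ for all $u$ and $w$.

Let $H\in[L,L\sqrt V]$ satisfy $\|\nabla^2F\|_{\rm F}\le H$ almost everywhere. This is not a further assumption, because $H=L\sqrt V$ is always valid.

Much smaller values are common. Take a possibly nonconvex loss $\phi(\langle\xi,w\rangle,y)$ with $|\phi''|\le1$ and features $\|\xi\|\le A$. Then $L=H=A^2$ is valid in every dimension.

Let $J_u^2$ bound the mean squared quantization error of device $u$ in every round. This is the quantization term of [1], and in each round it is at most $V\,\mathbb E(\max_v g_v-\min_v g_v)^2/[4(2^{\delta_u}-1)^2]$. Define
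$$B=\sum_u|\bar\beta_u-\tau_u|Z_u,\qquad N=\sum_u\bar\alpha_u(\sigma^2+J_u^2+4Z_u^2),$$
$$\mu=\min\Big\{L\sqrt\rho,\ \frac{H}{\ell\sqrt n}\Big\},\qquad \nu=\min\Big\{L\sqrt\rho,\ \frac{16H}{\ell\sqrt n}\Big\}\le16\mu. \tag{5}$$
The BS uses dithered pruning when $\nu<L\sqrt\rho$, and magnitude pruning otherwise. The magnitude case is elementary and is included to cover all parameter values.

### B. Convergence Analysis

Three lemmas prepare the main theorem. The first describes the uplink.

**Lemma 1:** Let $h^t$ be the mean of $\hat g^t$ given the past and $x^t$. Then $\|h^t-\nabla F(x^t)\|\le B$ and $\mathbb E\|\hat g^t-h^t\|^2\le N$.

*Proof:* See Appendix A. ∎

**Lemma 2:** If $\|w\|\le\Gamma$, a single draw (3) satisfies $\mathbb E\|X\|_0\le n$ and $\Pr(X\in\Sigma)\ge1/2$.

*Proof:* See Appendix B. ∎

The third lemma is the key step. It compares the gradient at the pruned model with the gradient of a smooth surrogate $G$, whereas [1] compares it with $\nabla F(w)$.

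**Lemma 3:** There is a function $G\ge F^*$ on $\mathbb R^V$, with $(2L/p)$-Lipschitz gradient, such that for all $\|w\|\le\Gamma$,
$$\mathbb E\|\nabla F(\mathcal P(w))-\nabla G(w)\|^2\le\nu^2\Gamma^2,\qquad G(w)\le F(w)+2\nu\Gamma^2. \tag{6}$$

*Proof:* See Appendix B. ∎

**Theorem 1:** Let Assumptions 1–3 hold. Put $\Lambda=2L/(1-\sqrt\rho)+8\nu$, and let $0<\eta\le1/(4\Lambda)$ and $\Omega\ge1$.

(i) Set $D=\Delta+4\nu\|w^0\|^2$ and $\Gamma^2=D/(2\nu)$. Then
$$\frac1\Omega\sum_{t=0}^{\Omega-1}\mathbb E\|\nabla F(x^t)\|^2\le\frac{8D}{\eta\Omega}+2\Lambda\eta N+3B^2+81\nu D. \tag{7}$$

(ii) Let instead $\Gamma\ge\|w^0\|$ be any radius for which, almost surely, no reset occurs. Then
$$\frac1\Omega\sum_{t=0}^{\Omega-1}\mathbb E\|\nabla F(x^t)\|^2\le\frac{4(\Delta+2\nu\Gamma^2)}{\eta\Omega}+2\Lambda\eta N+3B^2+2\nu^2\Gamma^2. \tag{8}$$

*Proof:* See Appendix C. ∎

Part (i) needs no hypothesis on the weights. Part (ii) uses an almost-sure version of the weight bound of [1], which allows a direct comparison: the term $2\rho L^2\Gamma^2$ becomes $2\nu^2\Gamma^2$. Both parts concern the pruned models that the devices actually run.

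The outage bias is no worse than in [1] up to a constant, since $B^2\le\sum_u\frac{(\bar\beta_u-\tau_u)^2}{\tau_u}\cdot\sum_u\tau_uZ_u^2$. The bounds of [1], [3] have a further outage term whose coefficient grows like $(1+\max_uq_u)^S$. Lemma 1 removes it.

The constant $N$ can be chosen independently of $\eta$ and $\Omega$. Indeed, $\|w^t\|\le\Gamma$, and Appendix B gives $\mathbb E\|x^t\|^2\le2(\Gamma^2+4s^2n)$. Together with $\|\nabla F(w^0)\|^2\le2L\Delta$ and Assumptions 1–3, this bounds every $J_u$ in terms of the problem parameters.

**Corollary 1:** Suppose that the outage probabilities are equal and $w^0=0$. In Theorem 1(i), take $\eta=\min\{1/(4\Lambda),\,2\sqrt{\Delta/(\Lambda N\Omega)}\}$. A uniformly chosen $\hat x\in\{x^0,\dots,x^{\Omega-1}\}$ then satisfies
$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{32\Lambda\Delta}{\Omega}+8\sqrt{\frac{\Lambda\Delta N}{\Omega}}+81\nu\Delta. \tag{9}$$

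For $\rho\le1/2$ we have $\Lambda\le13L$, so the decaying terms have the same order as for unpruned stochastic gradient descent.

### C. Lower Bounds

The lower bound hides all stationary points near a convex set that sparse models cannot approach. The boundary of this set must have small curvature in Frobenius norm. Write $e=\mathbf 1/\sqrt V$.

**Lemma 4:** There is a closed convex set $\mathcal K\ni e$ with $\operatorname{dist}(\mathcal K,\Sigma)\ge\sqrt\rho/2$. Its boundary is $C^1$. Except at one point at most, the boundary is $C^2$ and its principal curvatures satisfy $(\sum_i\kappa_i^2)^{1/2}\le24\ell\sqrt n$.

*Proof:* See Appendix D. ∎

**Theorem 2:** Fix $V$, $\rho$, $\Delta$ and $L\le H\le L\sqrt V$, and let $w^0=0$. Consider any randomized algorithm that observes exact values and gradients at arbitrarily many points of $\Sigma$ and returns $\hat w\in\mathbb R^V$. There is an instance with these parameters, and with $\sigma=Z_u=0$, on which
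$$\mathbb E\|\nabla F(\hat w)\|^2\ge\mu\Delta/720.$$
On the same instance, $\|\nabla F(x)\|^2=\mu\Delta/360$ for every $x\in\Sigma$.

*Proof:* See Appendix E. ∎

Let $\mathcal E^*$ be the infimum of the worst-case value of $\mathbb E\|\nabla F(\hat w)\|^2$, taken over all algorithms and numbers of rounds. Corollary 1 and Theorem 2 determine it.

**Corollary 2:** Let $w^0=0$ and let the outage probabilities be equal. Suppose either that all devices have ratio $\rho$, or that the output must run on every device. Then
$$\frac{\mu\Delta}{720}\le\mathcal E^*\le1296\,\mu\Delta. \tag{10}$$

The last theorem shows that the gain requires a change of algorithm.

**Theorem 3:** Let $\rho\le1/2$ and $w^0=0$. Suppose that every model an algorithm broadcasts is the magnitude-pruned version of a linear combination of the gradients received so far. Whatever its output rule, there is an instance with $H=L$ and $\sigma=Z_u=0$ on which
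$$\mathbb E\|\nabla F(\hat w)\|^2\ge\sqrt\rho\,L\Delta/720.$$

*Proof:* See Appendix E. ∎

Theorem 3 covers the recursion of [1] at a common ratio, with any learning rates, momentum, weight decay, restarts or stopping rule.

## V. Design Implications

Dithered pruning runs entirely at the BS. Each round needs $V$ scalar inversions and, by Lemma 2, at most two draws of (3) on average. Local computation and uplink payload are those of [1] at ratio $\rho$.

Corollary 2 gives three rules for choosing the ratio.

- **Fixed ratio.** The floor is $\Theta(H\Delta/\sqrt V)$. It is negligible relative to $L\Delta$ exactly when $(H/L)^2=o(V)$.
- **Light pruning ($\rho\le1/2$).** While the second term of $\mu$ is the smaller one, the floor depends on $\rho$ only through $1/\ln(1/\rho)$. Reducing the ratio then buys little accuracy.
- **Heavy pruning ($\rho\ge1/2$).** Here $n/V\le\ell\le2n/V$, so the floor is $\Theta(\Delta\min\{L,\,HV/n^{3/2}\})$. It is negligible exactly when the number of retained weights satisfies $n\gg(HV/L)^{2/3}$.

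For scale, take $V=1.1\times10^7$, roughly the model size in [1], and $\rho=0.2$. The pruning term of (8) is then at most $5.7\times10^{-5}(H/L)^2$ times $2\rho L^2\Gamma^2$. This compares the two formulas only; we have not measured $H$ or run experiments.

## VI. Conclusion

We determined the optimal pruning floor in wireless FL up to absolute constants, as a function of the pruning ratio, the model size and two norms of the Hessian. It is attained without assuming bounded weights. At a fixed ratio, dithering can improve on the magnitude-pruned recursion by a factor of order $\sqrt V$.

Several questions remain. The constants in (10) are far apart, and the scheme needs upper bounds on $H$ and $\Delta$. The admissible learning rate shrinks like $1-\rho$, so we do not claim an optimal number of rounds or optimal total energy under heavy pruning. For dense outputs with very unequal device ratios, (10) does not give the optimal floor.

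## Appendix A: Proof of Lemma 1

Condition on the past and on $x^t$. Put $z_u=\nabla F_u(x^t)-\nabla F(x^t)$ and $Y=K^{-1}\sum_{j\in\mathcal A}z_{u_j}$. Since $\sum_u\tau_uz_u=0$,
$$h^t-\nabla F(x^t)=\mathbb EY=\sum_u(\bar\beta_u-\tau_u)z_u,$$
which has norm at most $B$.

Given the devices and the link outcomes, the mini-batch and quantization errors are centered and independent across slots. In total expectation they contribute at most $\sum_u\bar\alpha_u(\sigma^2+J_u^2)$. Write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. It remains to show that $\operatorname{Var}Y\le4A$, where
$$A=\sum_u\bar\alpha_u\|z_u\|^2=\mathbb E\Big[K^{-2}\sum_{j\in\mathcal A}\|z_{u_j}\|^2\Big].$$

Let $R_j$ be the first attempt at which slot $j$ would succeed. The pairs $(u_j,R_j)$ are i.i.d., and $\mathcal A$ is the set of slots attaining $R=\min_jR_j$. For $i\ge1$,
$$\begin{aligned}\Pr(j\in\mathcal A,\,u_j=u,\,R=i+1)&=\tau_uq_u^i(1-q_u)\Pr(R_1>i)^{S-1}\\&=q_u\Pr(\mathcal A=\{j\},\,u_j=u,\,R=i).\end{aligned}$$
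Since $\|Y\|^2\le\sum_{j\in\mathcal A}\|z_{u_j}\|^2$, summing gives
$$\mathbb E\big[\|Y\|^2\mathbf 1_{R\ge2}\big]\le\mathbb E\big[\|Y\|^2\mathbf 1_{K=1}\big]\le A. \tag{A.1}$$

Now let $\theta=\Pr(R_1=1)$, $P=\Pr(R=1)$ and $k=\mathbb E[\mathbf 1_{R=1}/K]$. Given $R=1$ and $\mathcal A$, the received vectors $z_{u_j}$ are i.i.d., with a law that does not depend on $\mathcal A$. Call their mean $\bar z$ and their second moment $Q$. Then
$$\operatorname{Var}(Y\mathbf 1_{R=1})=k(Q-\|\bar z\|^2)+P(1-P)\|\bar z\|^2.$$
Cauchy–Schwarz gives $P^2\le kS\theta$. Also $P\ge S\theta(1-\theta)^{S-1}\ge S\theta(1-P)$. Hence $P(1-P)\le k$, and the displayed variance is at most $kQ\le A$. Combining this with (A.1) by Minkowski's inequality gives $\operatorname{Var}Y\le4A$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

Throughout, $X$ is a single draw (3). Write $z_v=m^{-1}(w_v)$, $a_v=a(z_v)$, $M_v=\mathbf 1_{X_v\ne0}$ and $M=\operatorname{diag}(M_v)$. We use two published facts.

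- **Median of Bernoulli sums [13].** If a sum of independent Bernoulli variables has integer mean $k$, then $k$ is a median.
- **Poincaré inequality [14].** If $\zeta$ has independent coordinates with density $\frac12e^{-|y|}$ and $f$ is Lipschitz, then $\operatorname{Var}f(\zeta)\le4\,\mathbb E\|\nabla f(\zeta)\|^2$.

### 1) Proof of Lemma 2

The logarithm of the Laplace density is 1-Lipschitz, so $|a'|\le\min\{a,1-a\}/s$. Since $dz_v/dw_v=1/a_v$,
$$\Big|\frac{d}{dw_v}\ln(1-a_v)\Big|=\frac{|a'(z_v)|}{a_v(1-a_v)}\le\frac2s.$$
At $w_v=0$ we have $1-a_v=\sqrt\rho$. Thus $\Pr(X_v=0)\ge\sqrt\rho\,\exp(-2|w_v|/s)$. Jensen's inequality, the bound $\|w\|_1\le\Gamma\sqrt V$ and (2) give
$$\sum_v\Pr(X_v=0)\ge V\sqrt\rho\,\exp\Big(-\frac{2\Gamma}{s\sqrt V}\Big)=\rho V.$$
This proves $\mathbb E\|X\|_0\le n$.

Lower the probabilities $\Pr(X_v=0)$ until they sum to the integer $\rho V$. This can only reduce the chance of at least $\rho V$ zeros, and by [13] that chance is still at least $1/2$. ∎

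### 2) Proof of Lemma 3

For magnitude pruning, take $G=F$ and use $\|w-\mathcal P(w)\|^2\le\rho\|w\|^2$.

For dithered pruning, $\nu=16H/(\ell\sqrt n)$, and we take $G(w)=\mathbb EF(X)\ge F^*$. We may assume that $F$ is smooth and that both Hessian bounds hold everywhere. To see this, convolve $F$ with a symmetric mollifier. The bounds are preserved, and the functions and their gradients converge uniformly. By (B.2) below, so do $G$ and $\nabla G$, and all conclusions pass to the limit.

*Variance.* The map $\zeta\mapsto X$ is Lipschitz, with Jacobian $sM$ almost everywhere. Let $\Psi$ be a smooth vector field with bounded Jacobian $\Psi'$. Applying the Poincaré inequality to each component gives
$$\operatorname{Var}\Psi(X)\le4s^2\,\mathbb E\|\Psi'(X)M\|_{\rm F}^2. \tag{B.1}$$
In particular, $\operatorname{Var}\nabla F(X)\le4s^2H^2$. For $\|w\|\le\Gamma$, taking $\Psi$ to be the identity and using Lemma 2 gives $\mathbb E\|X-w\|^2\le4s^2n$. Conditioning on $X\in\Sigma$ at most doubles the mean of a nonnegative variable, so $\mathbb E\|\mathcal P(w)\|^2\le2(\Gamma^2+4s^2n)$.

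*First inequality in (6).* Differentiation under the expectation gives
$$\partial_vG(w)=\mathbb E\big[(M_v/a_v)\,\partial_vF(X)\big]. \tag{B.2}$$
The variable $M_v/a_v$ has mean 1 and variance at most $1/p-1$. By Cauchy–Schwarz in each coordinate,
$$\|\nabla G(w)-\mathbb E\nabla F(X)\|^2\le(1/p-1)\operatorname{Var}\nabla F(X).$$
Hence $\mathbb E\|\nabla F(X)-\nabla G(w)\|^2\le4s^2H^2/p$. Condition on $X\in\Sigma$ and use $pV\ge n/2$ to obtain
$$\mathbb E\|\nabla F(\mathcal P(w))-\nabla G(w)\|^2\le\frac{128H^2\Gamma^2}{\ell^2pV}\le\nu^2\Gamma^2.$$

*Second inequality in (6).* By (B.1), $\operatorname{Var}\nabla F(w+t(X-w))\le4t^2s^2H^2$. Since $X-w$ is centered,
$$G(w)-F(w)=\int_0^1\mathbb E\langle\nabla F(w+t(X-w)),X-w\rangle\,dt\le\int_0^1 2tsH\cdot2s\sqrt n\,dt.$$
The right side equals $2s^2H\sqrt n=2\nu\Gamma^2(1-\rho)/\ell$, which is at most $2\nu\Gamma^2$.

*Smoothness.* We first check that
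$$|a'(z_v)|\,\mathbb E|X_v|\le a_v^2. \tag{B.3}$$
By symmetry, let $z_v\ge0$. If $z_v\le\lambda$, the memoryless property gives $\mathbb E|X_v|=sa_v$, and (B.3) follows from $|a'|\le a/s$.

If $z_v=\lambda+st$ with $t>0$, put $y=\frac12\exp(-t)$. Direct integration gives
$$1-a_v=s\,a'(z_v)=y(1-p^2),\qquad \mathbb E|X_v|=s\big(t+y(1+p^2)\big).$$
The left side of (B.3) is therefore at most $y(t+y)\le(1-y)^2\le a_v^2$. The middle inequality is equivalent to $1+t/2\le\exp(t)$.

Let $X^{(v)}$ be $X$ with coordinate $v$ set to zero. By independence,
$$\mathbb E[M_v\partial_vF(X)]=\mathbb E\,\partial_vF(X)-(1-a_v)\,\mathbb E\,\partial_vF(X^{(v)}).$$
Differentiate (B.2), using this identity for the diagonal entries. With $W=\operatorname{diag}(M_v/a_v)$, the result is
$$\nabla^2G=\mathbb E[W\nabla^2F(X)W]-\operatorname{diag}\Big(\frac{a'(z_v)}{a_v^3}\,\mathbb E\big[\partial_vF(X)-\partial_vF(X^{(v)})\big]\Big).$$
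The first matrix has norm at most $L/p$, because $\mathbb EW^2\preceq I/p$. Each entry of the second has modulus at most $L|a'(z_v)|\,\mathbb E|X_v|/a_v^3\le L/p$, by (B.3). These bounds hold for every $w\in\mathbb R^V$. ∎

## Appendix C: Proof of Theorem 1

Let $\Phi(w)=G(w)-F^*+\gamma\|w\|^2$, with $\gamma=4\nu$ in part (i) and $\gamma=0$ in part (ii). Then $\Phi\ge0$ and $\nabla\Phi$ is $\Lambda$-Lipschitz. In both parts $\|w^0\|\le\Gamma$, so $\|w^t\|\le\Gamma$ for all $t$.

In part (i), Lemma 3 gives
$$\Phi(w^0)\le\Delta+2\nu\Gamma^2+4\nu\|w^0\|^2=2D=\gamma\Gamma^2.$$
Outside the ball of radius $\Gamma$ we have $\Phi>\gamma\Gamma^2$, so a reset can only lower $\Phi$. In part (ii) there are no resets. In both parts, therefore,
$$\Phi(w^{t+1})\le\Phi(w^t)-\eta\langle\nabla\Phi(w^t),\hat g^t\rangle+\tfrac12\Lambda\eta^2\|\hat g^t\|^2. \tag{C.1}$$

Write $g=\nabla F(x^t)$, $r_1=\nabla\Phi(w^t)-g$ and $r_2=h^t-g$. Lemmas 1 and 3 give
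$$\mathbb E\|r_1\|^2\le(\nu+2\gamma)^2\Gamma^2,\qquad\|r_2\|\le B,\qquad\mathbb E\|\hat g^t\|^2\le2\mathbb E\|g\|^2+2B^2+N.$$
Moreover,
$$2\langle\nabla\Phi(w^t),h^t\rangle=\|g\|^2+\|g+r_1+r_2\|^2-\|r_1\|^2-\|r_2\|^2.$$
Take expectations in (C.1), drop $\|g+r_1+r_2\|^2$, and use $\Lambda\eta\le1/4$. This yields
$$\frac\eta4\mathbb E\|g\|^2\le\mathbb E\Phi(w^t)-\mathbb E\Phi(w^{t+1})+\frac\eta2(\nu+2\gamma)^2\Gamma^2+\frac{3\eta}4B^2+\frac{\Lambda\eta^2}2N.$$
Sum over $t$ and multiply by $4/(\eta\Omega)$.

In part (i), $\Phi(w^0)\le2D$ and $2(9\nu)^2\Gamma^2=81\nu D$, which gives (7). In part (ii), $\Phi(w^0)\le\Delta+2\nu\Gamma^2$, which gives (8). ∎

## Appendix D: Proof of Lemma 4

We take $\mathcal K=\{f\le0\}$ for a convex function $f$ with $f(e)=0$. The second fundamental form of the boundary is the restriction of $\nabla^2f/\|\nabla f\|$ to the tangent space. It therefore suffices to bound $\|\nabla^2f\|_{\rm F}/\|\nabla f\|$.

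For the distance, we show that every $w\in\mathcal K$ has average $\bar w_I\ge1/(2\sqrt V)$ on every set $I$ of $\rho V$ coordinates. Any $x\in\Sigma$ vanishes on some such $I$, so $\|w-x\|\ge\sqrt{\rho V}\,\bar w_I\ge\sqrt\rho/2$.

*Case $\rho\le1/2$.* Put $\gamma=2\ell\sqrt V$ and
$$f(w)=\sum_v\exp(-\gamma w_v)-\rho^2V.$$
Then $f(e)=0$ and $\|\nabla^2f\|_{\rm F}/\|\nabla f\|=\gamma\le3\ell\sqrt n$. For $w\in\mathcal K$, Jensen's inequality gives $\rho V\exp(-\gamma\bar w_I)\le\rho^2V$. Hence $\bar w_I\ge\ell/\gamma=1/(2\sqrt V)$.

*Case $\rho>1/2$.* Write $w=te+y$ with $y\perp e$. Put $\gamma=n^{3/2}/(\rho^2V)$ and
$$f(w)=1-t+\gamma\|y\|_4^2.$$
This function is convex and $C^1$, and $\|\nabla f\|\ge1$. It is smooth off the line $y=0$, which meets the boundary only at $e$.

The Hessian of $\|y\|_4^2$ is positive semidefinite and is dominated by $6\operatorname{diag}(y_v^2)/\|y\|_4^2$, whose Frobenius norm is 6. The curvature norm is thus at most $6\gamma\le24(1-\rho)\sqrt n\le24\ell\sqrt n$.

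For $w\in\mathcal K$ we have $t\ge1$ and $\|y\|_4\le\sqrt{(t-1)/\gamma}$. Since $\sum_vy_v=0$, Hölder's inequality gives
$$\sum_{v\in I}w_v=\rho\sqrt V\,t-\sum_{v\notin I}y_v\ge\rho\sqrt V\,t-n^{3/4}\|y\|_4\ge\rho\sqrt V\big(t-\sqrt{t-1}\big)\ge\tfrac34\rho\sqrt V.$$
Hence $\bar w_I\ge3/(4\sqrt V)$. ∎

## Appendix E: Proofs of Theorems 2 and 3

### 1) A family of four losses

Fix $c,r>0$ and put $d=r\sqrt\rho/2$. Let $\mathcal C$ be a closed convex set containing a point of norm $r$. Write $h(w)=\operatorname{dist}(w,\mathcal C)$ and $y=h(w)/d$.

Define two $C^1$ functions on $[0,\infty)$.

- Let $\psi(y)=y^2$ for $y\le\frac12$, and $\psi(y)=y-\frac14$ afterwards.
- Let $\chi(y)$ equal $1$, $\ 1-8(y-\frac12)^2$, $\ 8(1-y)^2$ and $0$ on the successive intervals with breakpoints $\frac12,\frac34,1$.

For $\vartheta\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, give every device exact gradients of the loss
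$$F^\vartheta(w)=cd\,\big[\psi(y)+\chi(y)\sin\varphi\big],\qquad\varphi=\langle e,w\rangle/d+\vartheta.$$
Since $F^\vartheta(0)\le cr$ whenever $h(0)\ge d$, and $F^\vartheta\ge-cd$, the initial gap is then at most $\frac32cr$.

The function $h^2$ has a Lipschitz gradient. Outside $\mathcal C$, $\nabla h$ is a locally Lipschitz unit vector and $\|\nabla^2h\|\le1/h$ almost everywhere. Hence
$$\nabla F^\vartheta=c\big[(\psi'+\chi'\sin\varphi)\nabla h+\chi\cos\varphi\;e\big]$$
is locally Lipschitz, where the first term is zero on $\mathcal C$. Averaging over the four phases cancels the cross terms. For every $w$,
$$\frac14\sum_\vartheta\|\nabla F^\vartheta(w)\|^2=c^2\big[\psi'^2+\tfrac12\chi'^2+\tfrac12\chi^2\big]\ge\frac{c^2}2. \tag{E.1}$$

On $\{h\ge d\}$, the four losses have the same values and gradients, and the gradient norm is $c$. An algorithm that queries only this set has the same output law for all four. By (E.1), one of them gives $\mathbb E\|\nabla F^\vartheta(\hat w)\|^2\ge c^2/2$.

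Almost everywhere, $\nabla^2F^\vartheta=(c/d)E+c(\psi'+\chi'\sin\varphi)\nabla^2h$, where
$$E=(\psi''+\chi''\sin\varphi)\nabla h\nabla h^{\top}+\chi'\cos\varphi\,(\nabla h\,e^{\top}+e\nabla h^{\top})-\chi\sin\varphi\;ee^{\top}.$$
Here $\|E\|_{\rm F}\le16+8+1=25$ and $|\psi'|+|\chi'|\le\min\{5,10y\}$. Therefore
$$\|\nabla^2F^\vartheta\|\le\frac{35c}d,\qquad\|\nabla^2F^\vartheta\|_{\rm F}\le\frac{25c}d+5c\,\|\nabla^2h\|_{\rm F}. \tag{E.2}$$

### 2) Proof of Theorem 2

Take $\mathcal C=r\mathcal K$, $r^2=160\Delta/\mu$ and $c=\mu r/240$. Then
$$\tfrac32cr=\Delta,\qquad c^2=\mu\Delta/360,\qquad c/d\le L/120.$$
Because $\Sigma$ is a cone, Lemma 4 gives $h\ge d$ on $\Sigma$, and in particular at $0$.

Outside $\mathcal C$, the eigenvalues of $\nabla^2h$ are $0$ and $\kappa_i/(1+h\kappa_i)$, where $\kappa_i\ge0$ are the principal curvatures at the nearest boundary point. This is the standard formula for a distance function [15, Sec. 14.6]; by convexity it holds throughout the exterior. The only possible exception is one normal ray, which is a null set. Thus $\|\nabla^2h\|_{\rm F}\le24\ell\sqrt n/r$ almost everywhere.

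By (E.2), the Hessian has operator norm at most $35L/120\le L$. Its Frobenius norm is at most $25L/120+\mu\ell\sqrt n/2\le H$. All four losses are therefore admissible, and both claims follow. ∎

### 3) Proof of Theorem 3

Let $e_2$ be the normalized indicator of the first $\rho V$ coordinates, and let $e_1$ be that of the other $n\ge\rho V$ coordinates. Their span contains $e$. Define $\theta\in(0,\pi/4]$ by $\sin\theta=\sqrt\rho$.

Consider magnitude pruning of $b_1e_1+b_2e_2$, followed by projection onto this plane.

- If $|b_2|\le|b_1|\tan\theta$, the result has coordinates $(b_1,0)$.
- Otherwise it has coordinates $((1-\rho V/n)b_1,\,b_2)$.

In both cases the result lies outside the open wedge $0<y_2<y_1\tan\theta$.

Let $\mathcal C$ be the affine subspace of vectors whose projection is $r(\cos\frac\theta2,\sin\frac\theta2)$. Every pruned vector above satisfies $h\ge r\sin\frac\theta2\ge d$. Choose $r$ and $c$ as in the proof of Theorem 2, with $L\sqrt\rho$ in place of $\mu$.

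Each $F^\vartheta$ depends only on the projection, so its Hessian has rank at most two. By (E.2), its Frobenius norm is at most $35\sqrt2L/120<L$. Hence $H=L$ is valid.

The gradients lie in the plane and have at most two distinct entries, so the quantizer reproduces them exactly. By induction, every broadcast model lies in $\{h\ge d\}$. Now (E.1) gives the bound $c^2/2=\sqrt\rho L\Delta/720$. ∎
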